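# Lotteries and the Price of Robustness in Dynamic Mechanism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers $T$ items in sequence to one buyer with independent values. He knows the value distributions up to an error $\Delta$ and must leave the buyer non-negative total utility on every realization. Deng, Lahaie and Mirrokni (2020) add a lottery of probability $\lambda$ to each stage and lose $O(\lambda+\sqrt{\Delta/\lambda})$ revenue per stage against an impatient buyer. We determine how far this can be improved for long sequences of identically estimated stages with bounded densities and interior support, when the guarantee must cover every discount factor.

If allocation probabilities stay within $\lambda$ of $0$ or $1$, the optimal loss per stage is $\Theta(\min\{1,\sqrt{\Delta/\lambda}\})$. With unrestricted lotteries it is $(2\int(f\hat F)^{1/2}+o(1))\sqrt\Delta$, where $\hat F$ is the estimated distribution and $f$ its density. The constant comes from an exact formula for the long-run revenue of efficient mechanisms, valid for any stochastic dominance band. We also show that, against a patient buyer, deterministic mechanisms guarantee no more than the static revenue under any positive error.

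## 1. Introduction

A seller of online ads meets the same buyer many times, and can earn much more by linking the sales than by pricing each one separately. With exact priors, a simple deterministic mechanism collects almost the whole surplus of a long sequence of similar items, without ever leaving the buyer worse off in hindsight. It relies on the buyer being exactly indifferent among many bids, and an error in the prior destroys that indifference.

Deng, Lahaie and Mirrokni (2020), henceforth DLM, restore strict incentives by running a random posted price with probability $\lambda$ at every stage. Their Theorem 4.9 bounds the revenue loss by
$$O\big(\lambda T+\sqrt{\Delta/\lambda}\cdot T\big),$$
which is $O(\Delta^{1/3}T)$ at the best $\lambda$. The hidden constant diverges as the buyer's discount factor tends to one. They ask whether the loss can be reduced or bounded from below.

We start from the lottery itself and ask how much randomization robustness requires. Call a mechanism *$\lambda$-deterministic* if its allocation probabilities lie in $[0,\lambda]\cup[1-\lambda,1]$. Mixing a deterministic mechanism with a lottery of probability $\lambda$ gives one example. Our lower bounds allow arbitrary messages, so the seller may even ask the buyer for her distribution. All results concern a single buyer and participation constraints that hold on every realization.

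First, *lotteries are necessary* (Theorem 3.2). For any instance and any $\Delta>0$, a deterministic mechanism guarantees at most the sum of the Myerson revenues against a patient buyer. The same holds for an impatient buyer whose one-step discount factors are also slightly uncertain.

Second, *the term $\lambda T$ can be removed, but the term $\sqrt{\Delta/\lambda}\cdot T$ cannot* (Theorems 4.1 and 4.3). For bounded densities and value ranges $[0,a_t]$, we give a $\lambda$-deterministic mechanism with loss $O(\sqrt{\Delta/\lambda}\cdot T+\|a\|_2\log T)$ for all discount factors. In expectation it runs its lottery less than once over the whole horizon. Yet the lottery must be available. On identical stages with bounded density and interior support, and for small $\Delta$, every $\lambda$-deterministic mechanism loses $\Omega(\min\{1,\sqrt{\Delta/\lambda}\})$ of the surplus per stage against a patient buyer.

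Third, *the long-run price of robustness has a closed form* (Theorems 5.1 and 5.4). Suppose each value distribution is known to lie between $L$ and $H$ on $[0,1]$ in stochastic dominance. Among mechanisms that sell almost all items, the best revenue per stage that can be guaranteed for all discount factors is
$$\int_0^1\sup_{m>0}\frac{\mathbb E_L\min(v,b+m)-\mathbb E_H\min(v,b)}{m}\,db .$$
From this we derive the sharp constant in the abstract, over all mechanisms. For an estimate that is uniform on an interior interval of length $w$, the long-run loss per stage is $(\tfrac43+o(1))\sqrt{w\Delta}$.

Two limits on the comparison with DLM should be kept in mind. Their upper bound has no $\|a\|_2$ term, so ours improves on it only when $\|a\|_2\log T\ll\Delta^{1/3}T$. Also, our square-root lower bounds concern patient buyers, or guarantees that are uniform over discount factors below one. They fail for a fixed discount factor $\gamma<1$ as $T\to\infty$, where our mechanism loses at most $2\Delta+o(1)$ per stage on identical stages.

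### Related Work

The closest work is DLM, together with its non-clairvoyant companion (Deng et al., 2019). We use their error model and their device of a hidden uniform price that penalizes misreports quadratically. The bound of DLM is the best published one that we know for this problem. Their mechanism is built around the estimate and randomizes at a constant rate. Ours is built around the most optimistic admissible prior and randomizes at a rate that decays with the buyer's balance.

**Dynamic Mechanism Design.** Papadimitriou et al. (2016) show that dynamic mechanisms can beat static ones by an unbounded factor under ex-post participation. Ashlagi et al. (2016) and Mirrokni et al. (2016) characterize the optimum through promised utility, and we use their accounting throughout. The latter paper also gives a deterministic 5-approximation for exact priors. Theorem 3.2 shows that no such guarantee survives misspecification when the buyer is patient.

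Agrawal et al. (2018) study robustness to the buyer's behavior under a known prior. Braverman et al. (2021) treat adversarial values with a known total. Their allocation probability grows with cumulative payments, which is a precursor of our slowly varying allocation rules.

**Screening and Misspecification.** Krähmer and Strausz (2015) show that ex-post participation can make sequential screening for one item useless. Bergemann et al. (2020) show that, with two interim types, the optimal contract is randomized when such screening does help. As in those papers, our lower bounds use the ability of one type to take another type's contract along with its ex-post protection.

Square-root losses from misspecification appear in static screening (Madarász & Prat, 2017) and moral hazard (Carroll & Meng, 2016). Balseiro et al. (2021) prove that dynamics are futile in a minimax sense when the distribution is entirely unknown. Our impossibility for deterministic mechanisms needs only two arbitrarily close types.

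## 2. Preliminaries

At stage $t\le T$ the buyer (she) learns a value $v_t\in[0,a_t]$, drawn independently from $F_t$, where $\sum_t a_t=T$. She then sends the seller (he) a message from an arbitrary set. She may also send one before stage 1.

The allocation probability $x_t\in[0,1]$ and the payment $p_t\in\mathbb R$ are bounded functions of the messages so far. They may also depend on public coins, which are tossed at the start of a stage and shown to the buyer. All rules and strategies are measurable. We write $F\preceq H$ when $H$ first-order stochastically dominates $F$, and set
$$\mu_F=\mathbb E_F[v],\qquad \Lambda_F(r)=\mathbb E_F\min(v,r),\qquad \mathrm{Mye}(F)=\sup_r r\Pr\nolimits_F[v\ge r].$$

**Definition 2.1.** *For $\lambda\in[0,\frac12]$, a mechanism is $\lambda$-deterministic if $x_t\in[0,\lambda]\cup[1-\lambda,1]$ always.*

Every mechanism is $\frac12$-deterministic. A randomly chosen price that is announced before the bid is $0$-deterministic.

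**Estimated Distributional Information.** The seller holds estimates $\hat F_t$. As in DLM, $F_t$ is *admissible* if its density is at most $c_f/a_t$ and it can be coupled with $\hat F_t$ so that $|v_t-\hat v_t|\le\Delta a_t$. Necessarily $c_f\ge1$. An instance is *stationary* if $a_t=1$ and $\hat F_t=\hat F$ for all $t$, where $\hat F$ has a density $f\le c_f$ supported in $[\Delta,1-\Delta]$.

**Utility-maximizing Buyer.** A *type* consists of the distributions $F_t$ and one-step discount factors $\gamma_t\in(0,1]$. It is admissible if its distributions are, and *patient* if every $\gamma_t=1$. The buyer knows her type. A *best response* maximizes $v_tx_t-p_t$ plus $\gamma_t$ times the continuation utility, at every history and every value in $[0,a_t]$.

**Participation Constraints.** A mechanism is *robust* for a set of types if each of them has a best response under which
$$\sum_t(v_tx_t-p_t)\ge0\quad\text{for all }v\in\textstyle\prod_t[0,a_t]\text{ and all coins.}\tag{ex-post IR}$$
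Revenue is evaluated at that best response. Our lower bounds let the seller choose it, and our mechanisms work under every best response.

DLM instead require ex-post IR under truthful bids, together with an optimal bid within $\eta_t$ of the value, which they call $\eta$-DIC. An unconditional rebate of $\sum_t\eta_t$ makes such a mechanism robust in our sense. Under their convention, our lower bounds therefore apply to the loss plus $\sum_t\eta_t$.

**Revenue Loss.** We define $\mathrm{Loss}=\sum_t\mathbb E[v_t]-\sum_t\mathbb E[p_t]$. The optimal clairvoyant mechanism has $0\le\mathrm{Loss}\le O(\|a\|_2\log T)$, by Lemma E.1 of DLM. On stationary instances, measuring against that mechanism instead changes the loss per stage by $o(1)$ as $T\to\infty$.

### 2.1. Bank Account Mechanism

We use the bank account mechanisms of Mirrokni et al. (2016) in the following form.

**Definition 2.2.** *Fix distributions $H_t$ on $[0,a_t]$, rents $c_t\ge0$, and an initial balance $B_1\ge0$, which is rebated at stage 1. For each balance $B\ge0$, let $\rho_t(B)\ge0$ be a hidden random reserve, with all reserves defined on one probability space. For a bid $b\in[0,a_t]$, put*
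$$x_t(B,b)=\Pr[\rho_t(B)\le b],\qquad k_t(B,b)=\mathbb E(b-\rho_t(B))^+,$$
$$d_t(B,b)=k_t(B,b)-\mathbb E_{v\sim H_t}k_t(B,v)+c_t .$$
*The payment is $p_t=bx_t-d_t$, and the next balance is $B+d_t$.*

Each stage is a truthful auction with an entry fee. A truthful buyer with distribution $H_t$ expects utility $c_t$ from it, whatever her balance.

## 3. Imitation between Types

Our lower bounds all use one kind of deviation: a buyer runs another type's best response on values that she makes up. The proofs for this section are in Appendix A.

Fix a type $H$ with distributions $H_t$ and a constant discount factor $\gamma$. Let $U_H$ be her optimal expected discounted utility. To *report* $b_1,\dots,b_T$ means to feed these numbers to her best response in place of values.

Given the earlier reports and the coins, let $x_t(b)$ be the allocation after report $b$. Let $G_t(b)$ be the optimal utility of type $H$ from stage $t$ on when her value is $b$. Put
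$$D_t(v,b)=G_t(v)-G_t(b)-(v-b)x_t(b).$$

**Lemma 3.1.** *At each history there is a probability measure $\nu_t$ on $[0,a_t]$ with $G_t(v)=G_t(0)+\int(v-r)^+d\nu_t(r)$ and $\nu_t[0,b)\le x_t(b)\le\nu_t[0,b]$. For $b\le v$,*
$$D_t(v,b)\le(v-b)\big(x_t(v)-x_t(b)\big),\qquad D_t(v,b)\le\int(v-r)\mathbf 1[b\le r\le v]\,d\nu_t(r).\tag{1}$$
*For any process of values and reports,*
$$\mathbb E\sum_t\gamma^{t-1}(v_tx_t-p_t)=U_H+\mathbb E\sum_t\gamma^{t-1}\big[G_t(v_t)-\mathbb E_{H_t}G_t-D_t(v_t,b_t)\big].\tag{2}$$

### 3.1. Revenue without Lotteries

Fix any estimates, $\gamma\in(0,1]$ and $\Delta\in(0,1]$, and let $\theta_t=\Delta\gamma^{T-t}$. The *nominal* type has values $\hat v_t\sim\hat F_t$ and discount factor $\gamma$. The *perturbed* type has values $\hat v_t/(1+\theta_t)$ and discount factors
$$\gamma_t=\frac{\gamma+\theta_t}{1+\theta_t}\in[\gamma,\ \gamma+\Delta(1-\gamma)].$$
Her values are within $\Delta a_t$ of the nominal ones. If $\gamma=1$, both types are patient.

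**Theorem 3.2.** *If a $\lambda$-deterministic mechanism is robust for these two types, its revenue from the perturbed type is at most*
$$\sum_t\mathrm{Mye}(\hat F_t)+\frac{2\lambda}{\Delta}\sum_t\gamma^{t-T}a_t .$$

Without lotteries, the nominal type is indifferent among all reports that win the item. The perturbed type has the same objective plus a slight dislike of total payments. She can always report the lowest winning value, and ex-post IR then limits her payments to those of posted prices.

**Remark 3.3.** For $\gamma<1$, some uncertainty about discounting is needed. If $\gamma$ is known exactly, the seller can hand over item $t<T$, lend $\gamma b_t/(1-\gamma)$, and collect $b_t/(1-\gamma)$ one stage later. The buyer is indifferent among all bids. Bidding truthfully is ex-post IR and surrenders the entire surplus of the first $T-1$ stages.

### 3.2. Two Patient Types

Let $a_t=1$, and consider two patient types with i.i.d. values from $L\preceq H$. Suppose that their values can be coupled with $0\le v^H-v^L\le\delta$. Write $\psi=\Lambda_H-\Lambda_L$, which is non-negative and non-decreasing. For a mechanism robust for both types, let $U_L$ be the expected utility of type $L$, and let $\xi$ be the expected fraction of items that she does not receive.

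**Lemma 3.4.** *Let $v_t\sim L$, and let $b_t\le v_t$ be reports to the best response of $H$, chosen online by any randomized rule. Then*
$$U_L\ge\mathbb E\sum_t(v_t-b_t)x_t(b_t),\tag{3}$$
$$\mathbb E\sum_t\Big[\int\psi\,d\nu_t-D_t(v_t,b_t)\Big]\le\delta\xi T.\tag{4}$$
*If $L$ has density at most $c_f$, then the loss on type $L$ satisfies*
$$\mathrm{Loss}\ge U_L+\xi^2T/(2c_f).\tag{5}$$

Inequality (3) says that the buyer keeps whatever value she conceals. The seller would like to answer low reports by raising later prices, and (4) limits his ability to do so. Type $H$ must be compensated for higher prices. That compensation is excessive for type $L$, who would then seek them out.

**Remark 3.5.** Suppose instead that both types have discount factor $\gamma<1$ and that $|p_t|\le P$. Replacing the weights $\gamma^{t-1}$ by $1$ changes each sum in the proof by $O((1-\gamma)(1+P)T^2)$. So (3) and (4) hold up to that error, with $U_L$ undiscounted. For a fixed mechanism the error vanishes as $\gamma\to1$. The lower bounds in Theorems 4.1 and 5.4 therefore also hold for the supremum of the loss over all $\gamma<1$.

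## 4. The Trade-off between Lotteries and Revenue

We now determine the optimal long-run loss for each $\lambda$, up to constants. The proofs for this section are in Appendix B.

### 4.1. Lower Bound

On a stationary instance, let $L$ and $H$ be the shifts of $\hat F$ by $-\Delta$ and $+\Delta$. Both are admissible. We can take $\delta=2\Delta$, and $\psi(r)=\int_{r-\Delta}^{r+\Delta}\hat F$.

**Theorem 4.1.** *Consider any stationary instance with $0<\Delta\le1/(4c_f)$ and any $T$. Every $\lambda$-deterministic mechanism that is robust for the patient types $L$ and $H$ satisfies, on type $L$,*
$$\mathrm{Loss}\ge\frac{T}{2048\,c_f}\min\Big\{1,\sqrt{\Delta/\lambda}\Big\}.$$

Lowering a winning report by $m$ costs the buyer $O(\lambda m^2)$. By (4), the seller cannot shut down a large fraction of the stages in response unless that cost is $\Omega(\Delta)$. She can therefore conceal about $\sqrt{\Delta/\lambda}$ per stage.

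### 4.2. Optimistic Bank Accounts

Overbidding endangers ex-post IR, because it credits the account with utility that the buyer never received. We remove the motive for it by designing for a prior that dominates the truth. Call a bank account mechanism *gradual* if, for all $t$ and $B,h\ge0$:

1. $B+d_t(B,b)\ge0$ for all $b$;
2. $0\le\rho_t(B)-\rho_t(B+h)\le h/2$ surely;
3. $x_t(B,v)<x_t(B,b)$ whenever $v<b$ and $x_t(B,b)>0$.

Let $V_t(B)$ be the buyer's optimal expected utility from stage $t$ on, at balance $B$.

**Lemma 4.2.** *Consider a gradual mechanism and a type with $F_t\preceq H_t$ for all $t$ and any discount factors. Then $V_t$ is Lipschitz and non-increasing, and an optimal bid exists in $[0,v_t]$. Under every best response, the buyer's realized total utility is non-negative after every stage.*

### 4.3. Final Mechanism

It remains to deter underbidding. The incentive to underbid decays exponentially with the balance, so the lottery can decay at the same rate.

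Let $H_t$ be the law of $\min(\hat v_t+\Delta a_t,a_t)$, and let $\omega$ be uniform on $[0,1]$. Given parameters $\epsilon$ and $\kappa$, define
$$\pi(B)=(1-\epsilon B)^+,\qquad \ell(B)=\lambda e^{-\epsilon B},\qquad \rho_t(B)=a_t\big[\pi(B)+(1-\omega/\ell(B))^+\big],$$
$$c_t=a_t(2\Delta+4\kappa+\epsilon a_t),\qquad B_1=\epsilon^{-1}\ln T .$$
The seller thus posts the price $a_t\pi(B)$ and, with probability $\ell(B)$, adds a hidden uniform surcharge. Stage $t$ uses no estimate other than $\hat F_t$.

**Theorem 4.3.** *Let $\lambda\in(0,\frac12]$ and $0<\epsilon\le1/(4\max_ta_t)$, and suppose that $\kappa=4\sqrt{c_f\Delta/\lambda}$ is at most $1$. The mechanism is $\lambda$-deterministic. For every admissible type and every best response, it is ex-post IR and*
$$\mathrm{Loss}\le(2\Delta+4\kappa)T+\epsilon\|a\|_2^2+\epsilon^{-1}\ln T+2 .$$
*There is always an optimal bid in $[v_t-3\kappa a_t,v_t]$, and the expected total number of surcharges is at most $\lambda$.*

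*For types with all $\gamma_t\le\gamma<1$, the same conclusions hold with the alternative choice $\kappa=8c_f\Delta\epsilon\max_ta_t/((1-\gamma)\lambda)$.*

Taking $\epsilon=1/(4\|a\|_2)$ gives the bound stated in the introduction. For $a_t=1$, fixed $\gamma<1$ and fixed $\lambda$, the alternative choice with $\epsilon=\sqrt{\ln T/T}$ gives loss $2\Delta T+O(\sqrt{T\log T})$.

If $\lambda<16c_f\Delta$, selling nothing already matches Theorem 4.1 up to a constant. This yields the full trade-off.

**Corollary 4.4.** *Consider a stationary instance with $0<\Delta\le1/(4c_f)$, and $\lambda$-deterministic mechanisms robust for all admissible types. As $T\to\infty$, their optimal worst-case loss per stage is $\Theta(\min\{1,\sqrt{\Delta/\lambda}\})$, with constants depending only on $c_f$.*

## 5. The Exact Price of Robustness

We now allow arbitrary lotteries and take $a_t=1$. The proofs for this section are in Appendix C.

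### 5.1. Efficient Mechanisms

Let $L\preceq H$ be any distributions on $[0,1]$, possibly with atoms. The *band* consists of all types with $L\preceq F_t\preceq H$ for every $t$ and arbitrary discount factors. A sequence of mechanisms, one for each $T$, is *efficient* if the expected number of unsold items is $o(T)$ uniformly over the band. Define
$$g(b)=\sup_{m>0}\frac{\Lambda_L(b+m)-\Lambda_H(b)}{m},\qquad R=\int_0^1g(b)\,db .$$

**Theorem 5.1.** *(i) Every efficient sequence of mechanisms robust for the band earns at most $RT+o(T)$ from the patient type $L$.*

*(ii) For each $\zeta\in(0,1)$ there are a bank account mechanism and a constant $K$, both independent of $T$, with the following property. For every type in the band and every best response, the mechanism is ex-post IR, leaves at most $K$ items unsold in expectation, and earns at least $(R-2\zeta)T-K$.*

If $L=H$, then $R$ is the full surplus $\mu_L$. In general, $g$ is the survival function of a distribution of shaded reports, and $R$ is its mean. The next lemma makes this precise.

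**Lemma 5.2.** *There is a random pair $(v,b)$ with $v\sim L$, $0\le b\le v$ and $\Pr[b>r]=g(r)$, such that for every $r\in[0,1]$,*
$$\mathbb E\big[(v-r)\mathbf 1[b\le r\le v]\big]\le\psi(r),\qquad \mathbb E\big[(v-b)\mathbf 1[b>r]\big]\ge\mu_L-R-3\sqrt{\psi(r)} .$$

The first inequality says that this one shading rule costs at most $\psi(r)$ against every price $r$ simultaneously. Mixing it with a little truthful reporting makes every term in (4) non-negative, which gives a bound for finite $T$.

**Lemma 5.3.** *In the setting of Lemma 3.4, for every $\alpha\in(0,1)$,*
$$U_L/T\ge(1-\alpha)(\mu_L-R)-3\sqrt{\delta\xi/\alpha}.$$

The mechanism for part (ii) is read off from the same formula. If $m(s)$ nearly attains the supremum defining $g(s)$, it allocates with probability $\exp(-\beta\int_b^1ds/m(s))$, where $\beta$ decays exponentially with the balance.

### 5.2. Arbitrary Mechanisms

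A seller might hope to do better by withholding some items. To leading order in the estimation error, this does not help.

**Theorem 5.4.** *Fix $\hat F$ with a density $f\le c_f$ supported in a compact subinterval of $(0,1)$. Let $\mathcal L_T(\Delta)$ be the infimum of the worst-case loss over all mechanisms robust for the admissible types of the stationary instance. As $\Delta\to0$, both $\liminf_T\mathcal L_T(\Delta)/T$ and $\limsup_T\mathcal L_T(\Delta)/T$ equal*
$$\Big(2\int_0^1\sqrt{f(y)\hat F(y)}\,dy+o(1)\Big)\sqrt\Delta .$$

## 6. Conclusion

Against a patient buyer with a misspecified prior, the advantage of dynamic over static pricing depends on randomness that the buyer cannot see when she bids. On long stationary instances, we found how the loss depends on the amount of such randomness, and we computed its leading constant when the amount is unrestricted.

Several questions remain. We do not have an exact formula at fixed $\Delta$ for mechanisms that need not be efficient, or the sharp constant for $\lambda<\frac12$. Our lower bounds use ex-post IR on unlikely realizations, so a small allowed probability of violation may change the answer. With several buyers, the competitors' bids are themselves hidden randomness, and they might replace the lottery.

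## References

Agrawal, S., Daskalakis, C., Mirrokni, V., and Sivan, B. Robust repeated auctions under heterogeneous buyer behavior. In *EC*, 2018. arXiv:1803.00494.

Ashlagi, I., Daskalakis, C., and Haghpanah, N. Sequential mechanisms with ex-post participation guarantees. In *EC*, 2016. arXiv:1603.07229.

Balseiro, S., Kim, A., and Russo, D. On the futility of dynamics in robust mechanism design. *Operations Research*, 69(6), 2021.

Bergemann, D., Castro, F., and Weintraub, G. The scope of sequential screening with ex post participation constraints. *Journal of Economic Theory*, 188, 2020.

Braverman, M., Schneider, J., and Weinberg, S. M. Prior-free dynamic mechanism design with limited liability. In *EC*, 2021. arXiv:2103.01868.

Carroll, G. and Meng, D. Locally robust contracts for moral hazard. *Journal of Mathematical Economics*, 62, 2016.

Deng, Y., Lahaie, S., and Mirrokni, V. A robust non-clairvoyant dynamic mechanism for contextual auctions. In *NeurIPS*, 2019.

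Deng, Y., Lahaie, S., and Mirrokni, V. Robust pricing in dynamic mechanism design. In *ICML*, PMLR 119, 2020.

Krähmer, D. and Strausz, R. Optimal sales contracts with withdrawal rights. *Review of Economic Studies*, 82(2), 2015.

Madarász, K. and Prat, A. Sellers with misspecified models. *Review of Economic Studies*, 84(2), 2017.

Mirrokni, V., Paes Leme, R., Tang, P., and Zuo, S. Optimal dynamic mechanisms with ex-post IR via bank accounts. arXiv:1605.08840, 2016.

Myerson, R. B. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

Papadimitriou, C., Pierrakos, G., Psomas, C.-A., and Rubinstein, A. On the complexity of dynamic mechanism design. In *SODA*, 2016.

# Appendix

## A. Omitted Proofs of Section 3

### A.1. Proof of Lemma 3.1

This is the envelope argument of Myerson (1981). Type $H$ with value $v$ can act as if her value were $b$, so $G_t(v)\ge G_t(b)+(v-b)x_t(b)$. Hence $G_t$ is convex with subgradient $x_t\in[0,1]$. Take the right derivative of $G_t$ as the distribution function of $\nu_t$ on $[0,a_t)$, and put the remaining mass at $a_t$.

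The first bound in (1) follows from $G_t(v)-G_t(b)\le(v-b)x_t(v)$. The second follows from the integral representation and $x_t(b)\ge\nu_t[0,b)$.

Let $C_t=\mathbb E_{H_t}G_t$ and $C_{T+1}=0$. Since $G_t(b)=bx_t(b)-p_t+\gamma\,\mathbb E[C_{t+1}\mid b]$, where the expectation is over the next coins, we have
$$v_tx_t-p_t=G_t(v_t)-D_t(v_t,b_t)-\gamma\,\mathbb E[C_{t+1}\mid b_t].$$
Multiply by $\gamma^{t-1}$, sum, and use $\mathbb E C_1=U_H$ to obtain (2). ∎

### A.2. Proof of Theorem 3.2

View the strategies of both types as functions of the nominal values $\hat v_t$. For a strategy $\sigma$, let $A(\sigma)=\mathbb E\sum_t\gamma^{t-1}(\hat v_tx_t-p_t)$ and $\mathrm{Rev}(\sigma)=\mathbb E\sum_tp_t$. Let $H$ be the nominal type, so that $A\le U_H$.

Up to a common factor, the perturbed type gives stage $t$ the weight $\gamma^{t-1}(1+\theta_t)=\gamma^{t-1}+\Delta\gamma^{T-1}$. She therefore maximizes $A-\Delta\gamma^{T-1}\mathrm{Rev}$. Her best response $\sigma^*$ satisfies, for every $\sigma$,
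$$\mathrm{Rev}(\sigma^*)\le\mathrm{Rev}(\sigma)+\frac{U_H-A(\sigma)}{\Delta\gamma^{T-1}}.\tag{6}$$

Fix $\varepsilon>0$. Let $r_t=\inf\{b:x_t(b)>\lambda\}$, with $r_t=a_t$ if the set is empty. Let $\sigma$ report $b_t=\min(\hat v_t,r_t+\varepsilon)$.

If $b_t\ne\hat v_t$, then both $x_t(b_t)$ and $x_t(\hat v_t)$ lie in $[1-\lambda,1]$. So $D_t\le\lambda a_t$ by (1), and (2) gives $U_H-A(\sigma)\le\lambda\sum_t\gamma^{t-1}a_t$.

Ex-post IR for type $H$, applied to the sequence of reports, gives
$$\mathrm{Rev}(\sigma)\le\mathbb E\sum_tb_tx_t(b_t)\le\sum_t\big(\lambda a_t+\mathrm{Mye}(\hat F_t)+\varepsilon\big).$$
Here we used that $x_t\le\lambda$ below $r_t$, that $b_t\le r_t+\varepsilon$, and that $r_t$ is independent of $\hat v_t$. Substitute into (6), let $\varepsilon\to0$, and use $1\le\gamma^{t-T}/\Delta$. ∎

### A.3. Proof of Lemma 3.4

The reporting rule is available to type $L$, so $U_L\ge\mathbb E\sum_t(v_tx_t-p_t)$. Ex-post IR for $H$ gives $\sum_t(b_tx_t-p_t)\ge0$. Subtracting proves (3).

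Since $\mathbb E_F(v-r)^+=\mu_F-\Lambda_F(r)$, we have $\mathbb E_LG_t-\mathbb E_HG_t=\int\psi\,d\nu_t-(\mu_H-\mu_L)$. Thus (2) yields
$$U_L\ge U_H-(\mu_H-\mu_L)T+\mathbb E\sum_t\Big[\int\psi\,d\nu_t-D_t\Big].$$
Conversely, type $H$ can draw coupled values $v_t^L$ and run the best response of $L$ on them. Writing $x_t^L$ for the resulting allocation,
$$U_H\ge U_L+\mathbb E\sum_t(v^H_t-v_t^L)x_t^L\ge U_L+(\mu_H-\mu_L)T-\delta\xi T.$$
Adding the last two displays proves (4).

Finally, $\mathrm{Loss}=U_L+\sum_t\mathbb E[v_t(1-x_t^L)]$. Let $\xi_t=\mathbb E[1-x_t^L]$. A mass $\xi_t$ spread over $[0,1]$ with density at most $c_f$ has first moment at least $\xi_t^2/(2c_f)$. Convexity in $\xi_t$ gives (5). ∎

## B. Omitted Proofs of Section 4

### B.1. Proof of Theorem 4.1

Let $r_0$ be a median of $\hat F$, and let
$$m=\min\Big\{\frac1{8c_f},\ \sqrt{\frac{\Delta}{8c_f\lambda}}\Big\}.$$
Call a stage *open* if $x_t(r_0)>\frac12$ and *closed* otherwise. This is determined before $v_t$ is drawn. Report $v_t-m$ if the stage is open and $v_t>r_0+m$, and report $v_t$ otherwise. Let $\phi$ be the expected fraction of closed stages.

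In a closed stage, $\nu_t[r_0,1]\ge\frac12$. Also $\psi(r_0)\ge2\Delta(\frac12-c_f\Delta)\ge\Delta/2$. Hence $\int\psi\,d\nu_t\ge\Delta/4$, while $D_t=0$.

In an open stage, $x_t(r_0)\ge1-\lambda$, so $\nu_t(r_0,1]\le\lambda$. Shaded reports exceed $r_0$, so (1) gives
$$\mathbb E D_t\le\int_{(r_0,1]}\mathbb E_L\big[(v-r)\mathbf 1[r\le v\le r+m]\big]\,d\nu_t(r)\le\frac{\lambda c_fm^2}2\le\frac\Delta{16}.$$
By (4), $\phi\Delta/4-\Delta/16\le2\Delta\xi$. That is, $\phi\le\frac14+8\xi$.

Suppose that $\xi\le\frac1{32}$. Then $\phi\le\frac12$. Since $\Pr_L[v>r_0+m]\ge\frac12-c_f(\Delta+m)\ge\frac18$, inequality (3) gives
$$\mathrm{Loss}\ge U_L\ge\tfrac12T\cdot\tfrac18\cdot m\cdot\tfrac12=mT/32 .$$
Suppose instead that $\xi>\frac1{32}$. Then (5) and $U_L\ge0$ give $\mathrm{Loss}\ge T/(2048c_f)$. Both cases imply the claim, because $m\ge\min\{1,\sqrt{\Delta/\lambda}\}/(8c_f)$. ∎

### B.2. Proof of Lemma 4.2

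We use backward induction from $V_{T+1}=0$ and drop the index $t$ from the stage rules. The stage utility of bid $b$ at value $v$ is $d(B,v)-D_B(v,b)$, where the *regret* is
$$D_B(v,b)=\mathbb E\big[|v-\rho(B)|\,\mathbf 1[\min(v,b)<\rho(B)\le\max(v,b)]\big].$$

*Optimal bids.* A bid $b>v$ leads to a weakly higher balance than the bid $v$. Since $V_{t+1}$ is non-increasing, it is no better. By condition 3, it is strictly worse unless $x(B,b)=0$. On $[0,v]$ the regret is lower semicontinuous and the continuation utility is continuous, so an optimal bid exists.

*Monotonicity.* Let $B'=B+h$. By condition 2, $k(B',\cdot)-k(B,\cdot)$ is non-decreasing with values in $[0,h/2]$. So $d(B',\cdot)-d(B,\cdot)$ is non-decreasing, is at most $h/2$ in absolute value, and has mean zero under $H_t$. Its mean under $F_t\preceq H_t$ is therefore at most zero.

Let $b'\le v$ be optimal at $B'$. At $B$, bid $b=\min(v,b'+h/2)$. Since $d$ is 1-Lipschitz in the bid,
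$$B+d(B,b)\le B+d(B',b')+h=B'+d(B',b').$$
The continuation utility is thus at least as high. Moreover, $b<\rho(B)\le v$ implies $b'<\rho(B')\le\rho(B)\le v$, so $D_B(v,b)\le D_{B'}(v,b')$. Taking expectations gives $V_t(B)\ge V_t(B')$.

*Lipschitz continuity.* Use at $B'$ a bid $b\le v$ that is optimal at $B$. This lowers $d(\cdot,v)$ by at most $h/2$, raises the regret by at most $h/2$, and moves the next balance by at most $3h/2$. As $V_{t+1}$ is Lipschitz, so is $V_t$.

*Participation.* Every optimal bid has $(v-b)x\ge0$. The realized stage utility $d(B,b)+(v-b)x$ is therefore at least the change in the balance. Including the rebate, the total utility after stage $t$ is at least $B_{t+1}\ge0$. ∎

### B.3. Proof of Theorem 4.3

Write $\epsilon_t=\epsilon a_t\le\frac14$. For a normalized bid $y=b/a_t$, let $z=(y-\pi)^+$. Then
$$x=\mathbf 1[y\ge\pi](1-\ell+\ell z),\qquad k_t=a_t\bar k(B,y),\quad \bar k=(1-\ell)z+\ell z^2/2 .$$
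We use these formulas for all $y\le1$.

The mechanism is $\lambda$-deterministic and satisfies condition 3. The reserve falls with $B$ at rate at most $2\epsilon_t\le\frac12$, and $d_t\ge-a_t(1-\pi)\ge-B$. So it is gradual. Normalized values from $F_t$ and $H_t$ can be coupled with $y\le y^H\le y+2\Delta$. Lemma 4.2 therefore applies and gives ex-post IR.

We prove by backward induction that
$$V_t(B)-V_t(B+h)\le\kappa\,\ell(B)\,h\qquad\text{for all }B,h\ge0.\tag{7}$$
It holds for $V_{T+1}=0$. Assume it for $V_{t+1}$, and let $N(B,y)=B+c_t+a_t(\bar k(B,y)-\mathbb E_H\bar k(B,\cdot))$ be the next balance.

*Step 1: the buyer shades little.* Let $y$ be the normalized value. If $y<\pi$, the truthful bid is optimal. If $y\ge\pi$, a bid below $\pi$ gives the same balance as the bid $\pi$ and no more utility. So some optimal bid has the form $y-m$ with $0\le m\le(y-\pi)^+$, and every optimal bid gives the same balance as an optimal bid of this form.

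The regret of such a bid is $a_t\ell(B)m^2/2$. Compare it with the truthful bid, using (7) and $N\ge B-a_t$:
$$a_t\ell(B)m^2/2\le\kappa\,\ell(B)e^{1/4}a_tm .$$
Hence $m\le3\kappa$. Fix such an optimal choice $m=m(y)$.

*Step 2: sensitivity to the balance.* The right derivative of $\bar k$ in $B$ is $\epsilon j(y)$, where
$$j(y)=\mathbf 1[\epsilon B<1]\,x+\ell\,(z-z^2/2).$$
The function $j$ is non-decreasing with values in $[0,\frac54]$. It is $2\ell$-Lipschitz apart from a jump at $\pi$ of size at most $\mathbf 1[\epsilon B<1]$. By the coupling and the density bound on $F_t$,
$$0\le\mathbb E_Hj-\mathbb E_Fj\le2\Delta\big(c_f\mathbf 1[\epsilon B<1]+2\ell\big)\le8c_f\Delta e^{-\epsilon B}.\tag{8}$$

Let $X=\bar k(B,y-m)-\mathbb E_H\bar k$ and $Y=j(y-m)-\mathbb E_Hj$. The next balance is $N=B+c_t+a_tX$. With $m$ held fixed, its right derivative in $B$ is $1+\epsilon_tY>0$.

We have $\mathbb EX\ge-2\Delta-3\kappa$ and $\mathbb EY\le0$, and $Y-X$ lies in an interval of length $\frac94$. Hoeffding's lemma gives
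$$\mathbb E\big[e^{-\epsilon(N-B)}(1+\epsilon_tY)\big]\le e^{-\epsilon c_t}\,\mathbb Ee^{\epsilon_t(Y-X)}\le e^{-\epsilon c_t+\epsilon_t(2\Delta+3\kappa)+\epsilon_t^2}=e^{-\epsilon_t\kappa}.\tag{9}$$
The same calculation without $Y$ gives
$$\mathbb E\,e^{-\epsilon(N-B)}\le1.\tag{10}$$

*Step 3: closing the induction.* At balance $B+h$, the buyer can shade by $\min\{m,(y-\pi(B+h))^+\}$. This reaches the balance $N(B+h,y-m)$ at a regret of at most $a_t\ell(B)m^2/2$. Hence
$$\begin{aligned}V_t(B+h)-V_t(B)\ge{}&\mathbb E\big[d_t(B+h,v)-d_t(B,v)\big]\\&-\gamma_t\kappa\,\mathbb E\big[\ell(N)\,\big(N(B+h,y-m)-N(B,y-m)\big)\big].\end{aligned}$$
Divide by $h$ and let $h\downarrow0$. By bounded convergence, (8) and (9), the lower right derivative of $V_t$ at $B$ is at least
$$-e^{-\epsilon B}\big(8c_f\Delta\epsilon_t+\gamma_t\kappa\lambda e^{-\epsilon_t\kappa}\big).$$

The bracket is at most $\kappa\lambda$. For the first choice of $\kappa$, this follows from $e^{-\epsilon_t\kappa}\le1-\epsilon_t\kappa/2$ and $\kappa^2\lambda=16c_f\Delta$. For the second, it follows from $8c_f\Delta\epsilon_t\le(1-\gamma)\kappa\lambda$. Since $V_t$ is Lipschitz and $\ell$ is decreasing, integrating proves (7).

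*Step 4: revenue.* By (10), $\mathbb Ee^{-\epsilon B_t}\le e^{-\epsilon B_1}=1/T$ for all $t$. So the expected number of surcharges is $\sum_t\mathbb E\ell(B_t)\le\lambda$.

Since $bx_t\ge k_t$ and $\bar k(B,y)\ge y-\pi-\ell\ge y-2e^{-\epsilon B}$, every bid pays
$$p_t\ge a_t\mathbb E_H\bar k-c_t\ge\mu_{F_t}-c_t-2a_te^{-\epsilon B_t}.$$
Summing over $t$ and subtracting the rebate $B_1$ gives the bound on the loss. ∎

## C. Omitted Proofs of Section 5

Write $S(r)=\Pr_L[v>r]$ and $S_H(r)=\Pr_H[v>r]$, so that $\Lambda_L(r)=\int_0^rS$ and $S\le S_H$.

### C.1. Proof of Lemma 5.2

Letting $m\to\infty$ shows that $g\ge0$. Since $\Lambda_H\ge\Lambda_L$, we have $g\le S$.

To see that $g$ is non-increasing, take $b<b'$ and $q=g(b)$. If $q\ge S(b')$, then $g(b')\le q$. Otherwise $\Lambda_H(b')-\Lambda_H(b)\ge q(b'-b)$, and for every $r>b'$,
$$\Lambda_L(r)\le\Lambda_H(b)+q(r-b)\le\Lambda_H(b')+q(r-b').$$
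So again $g(b')\le q$. As a supremum of continuous functions, $g$ is lower semicontinuous. Being non-increasing, it is therefore right-continuous.

For $\omega$ uniform on $(0,1)$, let $v=\inf\{r\ge0:S(r)\le\omega\}$ and $b=\inf\{r\ge0:g(r)\le\omega\}$. Then $v\sim L$ and $b\le v$, and $b>r$ exactly when $\omega<g(r)$.

Fix $r$, and put $q=g(r)$ and $s^*=\inf\{s\ge r:S(s)\le q\}$. Then
$$\mathbb E\big[(v-r)\mathbf 1[b>r]\big]=\int_r^1\min(S,q)=q(s^*-r)+\mu_L-\Lambda_L(s^*)\ge\mu_L-\Lambda_H(r).\tag{11}$$
The last step uses the definition of $g$ if $s^*>r$, and $\Lambda_L\le\Lambda_H$ if $s^*=r$. Subtracting (11) from $\mathbb E(v-r)^+=\mu_L-\Lambda_L(r)$ proves the first inequality.

For every $m>0$ we have $g(s)\ge S(s+m)-\psi(s)/m$. Integrating gives $\int_0^r(S-g)\le m+\psi(r)/m$, and optimizing over $m$ gives $\int_0^r(S-g)\le2\sqrt{\psi(r)}$. Now subtract $\mathbb E(b-r)^+=R-\int_0^rg$ from (11):
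$$\mathbb E\big[(v-b)\mathbf 1[b>r]\big]\ge\mu_L-R-\psi(r)-\int_0^r(S-g).$$
Since $\psi\le1$, the second inequality follows. ∎

### C.2. Proof of Lemma 5.3

Independently at each stage, report truthfully with probability $\alpha$, and otherwise report according to Lemma 5.2. Conditionally on the history, (1) and Lemma 5.2 give $\mathbb ED_t\le(1-\alpha)\int\psi\,d\nu_t$. By (4),
$$\frac1T\,\mathbb E\sum_t\int\psi\,d\nu_t\le\frac{\delta\xi}\alpha .$$
Next apply (3), with $x_t(b)\ge\nu_t[0,b)$ and the second inequality of Lemma 5.2:
$$U_L\ge(1-\alpha)\,\mathbb E\sum_t\Big(\mu_L-R-3\int\sqrt\psi\,d\nu_t\Big).$$
Jensen's inequality completes the proof. ∎

### C.3. Proof of Theorem 5.1

**Part (i).** The revenue from type $L$ is at most $\mu_LT-U_L$. Efficiency gives $\xi\to0$. Apply Lemma 5.3 with $\delta=1$, let $T\to\infty$, and then let $\alpha\to0$.

**Part (ii).** *Construction.* Choose $M\ge1$ and a measurable $m:[0,1]\to[1/M,M]$ such that
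$$\tilde g(s)=\frac{\Lambda_L(s+m(s))-\Lambda_H(s)}{m(s)}\quad\text{satisfies}\quad\int_0^1\tilde g\ge R-\zeta .$$
For example, take the best of the first $n$ positive rationals at each $s$ and apply monotone convergence. Note that $\tilde g\le g\le S_H$. Set
$$\tau(b)=\int_b^1\frac{ds}{m(s)},\qquad c=\mu_H-\int_0^1\tilde g+\zeta\in[\zeta,3],$$
$$\epsilon=\min\Big\{\frac1{2M^2},\frac\zeta{32}\Big\},\qquad\beta(B)=\frac M\zeta e^{-\epsilon B}.$$

Apply Definition 2.2 with $H_t=H$, $c_t=c$, $B_1=0$ and
$$\rho(B)=\tau^{-1}\big(\min\{Z/\beta(B),\tau(0)\}\big),$$
where $Z$ is a standard exponential variable. Then $x(B,b)=e^{-\beta(B)\tau(b)}$, which is strictly increasing in $b$.

Since $\tau(0)\le M$ and $\tau^{-1}$ is $M$-Lipschitz, the reserve falls with $B$ at rate at most $\epsilon M^2\le\frac12$. Also $k(0,1)\le\int_0^1e^{-(1-b)/\zeta}db\le c$, so $k(B,1)\le c+B/2$ and $d\ge-B/2$. The mechanism is thus gradual, and Lemma 4.2 gives ex-post IR.

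*One stage.* Fix $B$ and suppress it. We have $k'=x$, and $x'=\beta x/m$ almost everywhere. Differentiating in $b$ and using $x(1)=1$, we get for all $v,b\in[0,1]$
$$\begin{aligned}(v-b)x(b)+(1-\beta)k(b)&=vx(0)+\int_0^b\big(v-s-m(s)\big)x'(s)\,ds\\&\le v-\int_0^1\min\big(v,s+m(s)\big)x'(s)\,ds.\end{aligned}$$
For $v\sim F_t\succeq L$, the last integral has expectation at least
$$\int_0^1(\Lambda_H+m\tilde g)\,x'=\mu_H-\mathbb E_Hk+\beta\int_0^1\tilde g\,x .$$

The stage utility is $u=(v-b)x(b)+d(b)$. Put $\bar u_t=c+\mu_{F_t}-\mu_H$. Since $\mathbb E_Hk=\int_0^1S_Hx$, every bidding rule satisfies
$$\begin{aligned}\mathbb Eu-\bar u_t&\le\beta\Big(\mathbb Ek(b)-\int_0^1\tilde gx\Big)\\&=\beta\Big(\mathbb Ed(b)-c+\int_0^1(S_H-\tilde g)x\Big)\le\beta\big(\mathbb Ed(b)-\zeta\big).\end{aligned}$$
The last step uses $S_H\ge\tilde g$ and $x\le1$.

As $|d|\le4$, we have $e^{-\epsilon d}\le1-\epsilon d+\epsilon^2d^2\le1-\epsilon d+\epsilon\zeta/2$. Let $e_t=\mathbb Eu_t-\bar u_t$ under a best response. Averaging over the balance gives
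$$e_t\le\frac{\mathbb E\beta(B_t)-\mathbb E\beta(B_{t+1})}\epsilon-\frac\zeta2\,\mathbb E\beta(B_t).\tag{12}$$

*Summing over stages.* Because $k$ is 1-Lipschitz and $F_t\preceq H$, truthful bidding earns at least $\bar u_t$ in expectation at every balance. The buyer can switch to truthful bidding at any stage. So each discounted tail $W_t=\sum_{s\ge t}\gamma_t\cdots\gamma_{s-1}e_s$ is non-negative, and
$$\sum_te_t=W_1+\sum_{t<T}(1-\gamma_t)W_{t+1}\ge0 .$$
Summing (12) now gives $\sum_t\mathbb E\beta(B_t)\le2M/(\epsilon\zeta^2)$.

At every stage, $1-x\le M\beta$ and
$$p\ge\mathbb E_Hk-c\ge\mu_H-M\beta-c\ge R-2\zeta-M\beta .$$
The claim follows with $K=2M^2/(\epsilon\zeta^2)$. ∎

### C.4. Proof of Theorem 5.4

For small $\Delta$, let $L$ and $H$ be the shifts of $\hat F$ by $\mp\Delta$. Every admissible type lies in their band.

*The size of $\mu_L-R$.* Substitute $y=b+\Delta$ and $m=z\sqrt\Delta$ in $\int_0^1(S-g)$. This gives
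$$\frac{\mu_L-R}{\sqrt\Delta}=\int_0^1\inf_{z>0}\Big[\frac{A_\Delta(y)}z+J_\Delta(y,z)\Big]dy,$$
where
$$A_\Delta(y)=\frac1\Delta\int_{y-2\Delta}^y\hat F,\qquad J_\Delta(y,z)=\frac1{z\Delta}\int_0^{z\sqrt\Delta}\big(\hat F(y+s)-\hat F(y)\big)ds .$$
The infimum vanishes for $y\le\Delta$ and for $y\ge1$, which justifies the limits of integration.

At almost every $y$, $\hat F$ has derivative $f(y)$. There $A_\Delta\to2\hat F(y)$, and $J_\Delta\to zf(y)/2$ uniformly for bounded $z$. Since $J_\Delta$ is non-negative and non-decreasing in $z$, the infimum converges to
$$\inf_{z>0}\Big[\frac{2\hat F(y)}z+\frac{zf(y)}2\Big]=2\sqrt{f(y)\hat F(y)}.$$
It is always at most $\inf_z[2/z+c_fz/2]=2\sqrt{c_f}$. Dominated convergence yields
$$\mu_L-R=\Big(2\int_0^1\sqrt{f\hat F}+o(1)\Big)\sqrt\Delta.\tag{13}$$

*Upper bound.* Theorem 5.1(ii) with $\zeta\to0$ gives
$$\limsup_T\mathcal L_T/T\le\mu_H-R=\mu_L-R+2\Delta .$$

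*Lower bound.* Take any $T$ and any robust mechanism, and consider the patient type $L$. We may assume that $\mathrm{Loss}\le(\mu_L-R)T$, since otherwise there is nothing to prove. Then (5), $U_L\ge0$ and (13) give $\xi=O(\Delta^{1/4})$. Lemma 5.3 with $\delta=2\Delta$ and $\alpha=\Delta^{1/12}$ yields
$$\mathrm{Loss}/T\ge U_L/T\ge\mu_L-R-O(\Delta^{7/12}).$$
Together with (13), the two bounds prove the theorem. ∎
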